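\documentclass[12pt]{article}
\usepackage[left=2cm,top=2cm,right=2cm,bottom=3cm]{geometry}
\usepackage{amsmath,amssymb,cite}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Asm}{Assumption}
\newtheorem{Defn}{Definition}
\newtheorem{Exm}{Example}
\newtheorem{paRem}{Remark}
\newenvironment{Rem}{\begin{paRem}\rm}{\end{paRem}}
\newcommand{\pf}{\noindent{\bf Proof:} }
\newcommand{\feop}{\hfill\rule{1.5mm}{1.5mm}\par\medskip}
\newcommand{\Ex}{{\sf E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Cone}{\mathcal{C}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tp}{^{\intercal}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\ind}{{\bf 1}}
\newcommand{\bF}{{\bf F}}
\newcommand{\bG}{{\bf G}}
\newcommand{\bI}{{\bf I}}
\newcommand{\bJ}{{\bf J}}
\newcommand{\bR}{{\bf R}}
\newcommand{\GPi}{{\bf \Pi}}
\newcommand{\Bb}{{\bf b}}
\newcommand{\Bh}{{\bf h}}
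\newcommand{\Br}{{\bf r}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\gram}{Gram}

\begin{document}

\title{Balanced inputs for Wiener model identification:\\
design guarantees independent of the order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study locally optimal input design for Wiener models over all stationary
inputs. The sensor is memoryless and has bounded sensitivity, as is the case
for a saturation or a noisy binary sensor. We construct inputs that hold the
output of the linear block at the most sensitive point of the sensor at random
times, and we find in closed form the information collected at those times.
Suppose the static gain is nonzero and the input power is bounded. For a finite
impulse response model of any order, the D-criterion for the dynamics, modulo
the gain, then comes within a factor $18$ of that of a linear sensor with the
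same peak sensitivity. No input can exceed the latter. For rational models the
factor is $O(\sqrt M)$, where $M$ is a normalized peak group delay determined by
the poles, and the exponent $1/2$ cannot be lowered. Under an amplitude bound the
factor is $O(M^2)$, provided a constant input of half the allowed amplitude
reaches the most sensitive point. The constants do not depend on the order or on
the nonlinearity.

\medskip\noindent
{\bf Keywords:} Wiener model identification, Input design, Information matrix,
Determinantal point process.
\end{abstract}

\section{Introduction}

In this paper we solve the D-optimal input design problem for Wiener models with
a sensor of bounded sensitivity, up to a factor that does not depend on the
order. The factor is an absolute constant for finite impulse response (FIR)
models. For rational models it depends on one number computed from the poles.
The designs are local, and the comparison is with all stationary inputs of the
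same power or, under an extra condition, the same amplitude.

For a linear model the information matrix is linear in the input spectrum, and
input design is a convex problem \cite{Jansson}. Under amplitude constraints a
relaxation accurate to within $2/\pi$ is available \cite{Manchester}. For a
Wiener model the information depends on the joint law of many input samples. The
multilevel methods \cite{DeCock,Forgione,Valenzuela}, which have also been
applied to quantized outputs \cite{Godoy}, optimize this law directly, at a cost
exponential in the memory. Mahata and Schoukens \cite{MS} avoid that cost by
taking the input Gaussian; see also \cite{MSD}, and \cite{Lewi} for a related
approach to neural models. Their determinant formula shows that the information
on the dynamics is that of a linear model multiplied by $\beta$, the
\emph{mean} square slope of the nonlinearity. If the sensor saturates, $\beta$
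tends to zero as the variance of the linear output grows. To our knowledge, none
of these methods is known to come within an order-independent factor of the best
input in polynomial time.

We show that, up to the factor above, $\beta$ can be replaced by the
\emph{maximum} square slope. Operating a sensor at its most sensitive point is an
old idea \cite{Papadopoulos}, and inputs designed around a threshold are standard
for binary and quantized sensors \cite{Wang,Casini}. The design of the thresholds
themselves is studied in \cite{Shi}. With dynamics there is an obstacle. If the
linear output is constant, the data say nothing about the dynamics. If one places
each regressor separately, only one output sample per memory length is used, and
a factor of the order is lost. We instead fix the linear output on a random set
of times, drawn from a determinantal point process, and leave the input as random
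as this permits. The information collected at those times has the same form as in
the Gaussian case.

In particular, a noisy one-bit sensor with a fixed threshold is as informative
about the shape of an FIR system with nonzero static gain as the unquantized
sensor, up to an absolute constant, at every order and every power. Gaussian
inputs do not have this property. For a saturating sensor and a system without
zeros on the unit circle, their information grows at most like the square root of
the power.

\section{Information matrix and near-optimal inputs}

Section \ref{MODEL} describes the model, the information on the dynamics, and
the linear benchmark. Section \ref{MAIN} introduces balanced inputs and states
the results. The proofs are in the appendices.

\subsection{Model parameterization and the linear benchmark}
\label{MODEL}

We write $z$ for the unit delay. The linear block is
\[
w(t)=G(z)u(t),\qquad G=B/A,\qquad A(z)=\prod_{i=1}^n(1-p_iz),\qquad |p_i|<1,
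\]
where $A$ and $B\neq0$ are real polynomials of degree at most $n$, and $n\ge1$.
Let $T$ be the real span of the derivatives of $G$ with respect to its
parameters, and write $\dim T=d+1$. We consider two structures.
\begin{itemize}
\item \emph{FIR structure.} Here $A=1$ and the coefficients of $B$ are unknown.
Then $d=n$, and $T$ consists of the polynomials of degree at most $n$.
\item \emph{Rational structure.} The coefficients of $A$ and $B$ are unknown,
the two are coprime, and one has degree $n$. Then $d=2n$ and
$T=\{Q/A^2:\deg Q\le 2n\}$.
\end{itemize}
Given the input, the outputs $y(t)$ are independent, and the law of $y(t)$ is a
fixed regular function of $w(t)$. The Fisher information $a(w)$ that one output
carries about $w$ is called the \emph{sensitivity}. We put $K=\sup a$.

\begin{Asm}
\label{ASM}
We have $0<K<\infty$, and either $G(1)\ne0$ or $a(0)=K$.
\end{Asm}

\begin{Exm}
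Let $e$ be white Gaussian noise of unit variance. If $y=f(w)+e$, then
$a=(f')^2$. If $y={\rm sign}(w+e-w_0)$, then $K=a(w_0)=2/\pi$, while the
unquantized sensor $y=w+e$ has $a=1$.
\end{Exm}

The gain of $G$ can be absorbed in the nonlinearity, so the dynamics are
described by the $d$-dimensional space $T/\R G$. For a stationary input and
$H\in T$ define
\begin{equation}
\label{JPM}
J^+(H)=\min_{\kappa\in\R}\Ex\{a(w)(Hu-\kappa w)^2\},\qquad
J^-(H)=\inf_{\psi}\Ex\{a(w)(Hu-\psi(w))^2\},
\end{equation}
where signals are evaluated at time $0$ and $\psi$ is any measurable function.
Both are quadratic forms on $T/\R G$, and $J^-(H)=\Ex\{a(w)\var(Hu\mid w)\}$.

Take any parametric model of the sensor, and form the Schur complement $\bJ_s$ of
the information matrix that eliminates the gain and the sensor parameters. Then
\begin{equation}
\label{SANDWICH}
J^-\preceq\bJ_s\preceq J^+ .
\end{equation}
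Indeed, $J^+$ eliminates the gain alone. On the other side, all the eliminated
scores are functions of $(y,w)$, and $J^-(H)$ is the mean conditional variance of
the score for $H$ given $(y,w)$. We prove lower bounds for $J^-$ and upper bounds
for $J^+$. Our results therefore hold for every parameterization of the sensor.

The spectrum $\Phi$ of $u$ is understood to include the mean, so its total mass
is the power $\Ex u^2$. Put
\[
\Sigma_\Phi(H)=\int|H|^2\,{\rm d}\Phi,\qquad
S_\Phi(H)=\min_{\kappa\in\R}\Sigma_\Phi(H-\kappa G),\qquad
\sigma=\Sigma_\Phi(G).
\]
We write $\av{\cdot}$ for the mean over the unit circle, and identify a spectrum
with its density with respect to this mean when it has one. For a zero-mean
Gaussian input, $J^\pm=\beta S_\Phi$ with $\beta=\Ex\,a(w)$. In a suitable basis
the determinant of this form is $\beta^d\det(\Sigma_\Phi)/\sigma$, which is the
factor found in \cite[Theorem 2]{MS}.

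Fix a basis of $T/\R G$, let $\D(J)=(\det J)^{1/d}$, and let $\Delta$ be the
supremum of $\D(S_\Phi)$ over spectra of unit power. Since $J^+\preceq KS_\Phi$,
\begin{equation}
\label{UPPER}
\D(J^+)\le KP\Delta\qquad\mbox{for every stationary input with }\Ex u^2\le P .
\end{equation}
The right side is the optimum for a linear sensor of sensitivity $K$ and unknown
gain. Finally, define
\[
\Theta(z)=\prod_{i=1}^n\frac{z-p_i}{1-p_iz},\qquad
\mu(z)=\frac{|\Theta'(z)|}{n}=\frac1n\sum_{i=1}^n\frac{1-|p_i|^2}{|1-p_iz|^2}
\quad(|z|=1),\qquad M=\max\mu .
\]
Thus $\av\mu=1$, and $M$ is the ratio of the peak to the mean group delay of the
all-pass filter $\Theta$. For FIR models $M=1$. If all $|p_i|\le\rho$, then
$M\le(1+\rho)/(1-\rho)$ whatever the order.

\subsection{Main theoretical results}
\label{MAIN}

\begin{Defn}
A \emph{balanced input} is a jointly stationary pair $(u,Z)$, where $u$ has
finite power and $Z$ is a random set of times, such that $Gu=0$ on $Z$ and
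$(-u,Z)$ has the same law as $(u,Z)$. Its \emph{information form} is
$I(H)=\Ex\{\ind_{0\in Z}(Hu)(0)^2\}$.
\end{Defn}

Stationary inputs need not be ergodic. A mixture is realized by applying long
independent segments one after another, as is done with Gaussian signals in
\cite{MSD}.

\begin{Lem}
\label{TRANSFER}
Let $(u,Z)$ be balanced, with power $p>0$ and form $I$. For every constant $b$
the input $u+b$ has $J^-\succeq a(bG(1))I$. Under Assumption \ref{ASM}, for all
$P>0$ and $\theta<1$ some input of power at most $P$ has
$J^-\succeq\theta K(P/p)I$.
\end{Lem}

\pf See Appendix \ref{APP_TRANSFER}. \feop

The sensor has now dropped out of the problem. The next result gives a large
family of balanced inputs whose form is known exactly.

\begin{Thm}
\label{CLOSED}
Let $\Phi$ be a spectrum on the $N$-th roots of unity, with density $\phi$ with
respect to their uniform probability measure. Suppose $\sigma>0$ and
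\begin{equation}
\label{OCCUPANCY}
0<\delta<\sigma/\max(|G|^2\phi).
\end{equation}
Then there is a balanced input of period $N$ and spectrum $\Phi$ with
\[
\Pr(0\in Z)=\delta,\qquad I=\delta S_\Phi .
\]
\end{Thm}

\pf See Appendix \ref{APP_CLOSED}. \feop

\begin{Rem}
Theorem \ref{CLOSED} and Lemma \ref{TRANSFER} replace $\beta$ in the Gaussian
formula by $K\delta$, where $\delta$ can be taken up to the ratio of the mean to
the peak of the spectrum of $w$. This ratio does not decrease when the input is
scaled up. For fixed $\delta$ the closure of \eqref{OCCUPANCY} is a set of linear
constraints on $\phi$, and $S_\Phi$ is concave in $\phi$. Hence optimizing the
form of a mixture over a finite grid of values of $\delta$ is a convex program.
One period can be drawn in $O(N^3)$ arithmetic operations \cite{Kulesza}.
\end{Rem}

The ratio in \eqref{OCCUPANCY} may be very small for the spectrum that is
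optimal in the linear problem. Our main result shows that a mixture overcomes
this.

\begin{Thm}
\label{POWER}
Let Assumption \ref{ASM} hold, and let $V$ be the supremum of $\D(J^-)$ over
stationary inputs of power at most $P$.
\begin{enumerate}
\item[(i)] For the FIR structure,
\[
c_n\,KP\Delta\le V\le KP\Delta,\qquad
c_n=\frac{(n!)^{2/n}}{(3n)^{1/n}(n+1)(n+2)} .
\]
Here $c_n\ge1/18$ for all $n$, and $c_n\to{\rm e}^{-2}$. Inputs of period
$n(n+1)$ suffice for the lower bound.
\item[(ii)] For the rational structure, with an absolute constant $c>0$,
\[
c\,M^{-1/2}KP\Delta\le V\le KP\Delta .
\]
\end{enumerate}
\end{Thm}

\pf See Appendix \ref{APP_POWER}. \feop

For FIR models the same conclusion holds for the A-criterion, which is the summed
variance of the impulse response coefficients. We identify $T/\R G$ with the
orthogonal complement of the coefficient vector of $G$ in $\R^{n+1}$.

\begin{Thm}
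\label{ACRIT}
For the FIR structure, under Assumption \ref{ASM}, some input of power at most
$P$ has $\tr(J^-)^{-1}\le47(n+1)/(KP)$. Every such input has
$\tr(J^+)^{-1}\ge n^2/\{(n+1)KP\}$.
\end{Thm}

\pf See Appendix \ref{APP_ACRIT}. \feop

We turn to amplitude constraints. Assumption \ref{ASM} is not needed here, so
polynomial nonlinearities are allowed.

\begin{Thm}
\label{AMPLITUDE}
Let $a$ be locally bounded. Let $K_0$ be its supremum over $|w|\le U|G(1)|/2$,
and $K_1$ its supremum over all values of $w$ reachable with $|u|\le U$. For both
structures, with an absolute constant $c>0$,
\[
c\,M^{-2}K_0U^2\Delta\le\sup_{|u|\le U}\D(J^-)\le
\sup_{|u|\le U}\D(J^+)\le K_1U^2\Delta .
\]
\end{Thm}

\pf See Appendix \ref{APP_AMPLITUDE}. \feop

\begin{Rem}
We have $K_0=K_1$ whenever the sensor is most sensitive at the origin. For FIR
models Theorem \ref{AMPLITUDE} then determines the optimum up to an absolute
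constant. For an expansive nonlinearity $K_0$ can be much smaller than $K_1$,
and the two bounds separate.
\end{Rem}

\begin{Rem}
The sensor parameters can be included. The full information matrix satisfies
$\det\bJ=\det\bJ_0\det\bJ_s$, where $\bJ_0$ is the block of the gain and the
sensor parameters. It depends only on the amplitude distribution of $w$. Mix one
of our inputs in equal parts with an admissible input that maximizes
$\det\bJ_0$, if there is one. By \eqref{JPM} and \eqref{SANDWICH}, the full
D-efficiency of the mixture is at least half the efficiency guaranteed above.
When constant inputs reach the required levels, the choice of the second input is
a classical static design problem.
\end{Rem}

The last result shows that the dependence on the poles in Theorem \ref{POWER}
is real, and that Gaussian inputs cannot give such a guarantee.

\begin{Thm}
\label{LIMITS}
Suppose $0<K<\infty$.
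\begin{enumerate}
\item[(i)] Let $a$ vanish outside a bounded interval. Take the rational structure
at $G=(1-\rho z)^{-n}$, with $n\ge2$ and $1/2\le\rho<1$, so that
$M=(1+\rho)/(1-\rho)$. With $C_n$ depending only on $n$,
\[
\limsup_{P\to\infty}\ \sup_{\Ex u^2\le P}\frac{\D(J^+)}{KP\Delta}
\le C_nM^{-(n-1)/(2n)} .
\]
Hence Theorem \ref{POWER}(ii) fails if $1/2$ is replaced by any smaller exponent.
\item[(ii)] Let $a$ be integrable, and let $G$ have no zero on the unit circle.
Then every mixture of stationary Gaussian inputs, with arbitrary means and total
power at most $P$, has $\D(J^+)\le C\sqrt P$, where $C$ does not depend on the
input or on $P$.
\end{enumerate}
\end{Thm}

\pf See Appendix \ref{APP_LIMITS}. \feop

\section{Conclusions}

For sensors of bounded sensitivity we have reduced power-constrained input design
for Wiener models to a linear benchmark. Theorem \ref{CLOSED} gives the
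information form of a family of non-Gaussian inputs in closed form. Theorem
\ref{POWER} shows that balanced inputs are within a constant of the best
stationary input for FIR models, and within $O(\sqrt M)$ for rational models.

The designs are local: they use the nominal $G$ and the position of the sensitive
point. In practice they would follow a preliminary experiment accurate enough to
keep $w$ in the sensitive zone at the times in $Z$. We have not optimized the
constants, and those in Theorems \ref{POWER}(ii) and \ref{AMPLITUDE} are small.
The best exponent of $M$ under an amplitude bound, and the case of colored noise,
remain open.

\appendix

\section{Proof of Lemma \ref{TRANSFER}}
\label{APP_TRANSFER}

Under the input $u+b$, the linear output equals $w_0=bG(1)$ on $Z$. Keep only the
event $0\in Z$ in \eqref{JPM}. For every $\psi$ the expectation is at least
\[
a(w_0)\,\Ex\{\ind_{0\in Z}(Hu+bH(1)-\psi(w_0))^2\}\ge a(w_0)I(H),
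\]
because the cross term vanishes by symmetry.

By Assumption \ref{ASM} we can choose $b$ with $a(bG(1))>\theta K$. For large
$\lambda$, apply $\lambda u+b$ with probability $P/(\lambda^2p+b^2)$, and apply
zero otherwise. The power is $P$, and
$J^-\succeq a(bG(1))P\lambda^2I/(\lambda^2p+b^2)$. A large enough $\lambda$ gives
the claim. \feop

\section{Proof of Theorem \ref{CLOSED}}
\label{APP_CLOSED}

Identify $N$-periodic signals with vectors in $\R^N$. A stable filter then acts
as the circulant matrix whose eigenvalues are its values at the $N$-th roots of
unity. Let $\bG$ be the circulant of $G$. Put $\tau=\delta/\sigma$ and
$\phi_0=\phi/(1-\tau|G|^2\phi)$, which is finite and nonnegative by
\eqref{OCCUPANCY}. Let $\bF$ be the real symmetric circulant with eigenvalues
$\sqrt{\phi_0}$, and let $\Br_t\tp$ be the rows of $\bG\bF$. Define
\[
\bR=\Big(\bI+\tau\sum_t\Br_t\Br_t\tp\Big)^{-1}.
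\]
The eigenvalues of the circulant $\bF\bR\bF$ are
$\phi_0/(1+\tau|G|^2\phi_0)=\phi$.

Write $\gram$ for the Gram determinant of a list of vectors, equal to $1$ for the
empty list, and $\Br_Z$ for the list $(\Br_t)_{t\in Z}$. By the Cauchy--Binet
formula, $\det(\bI+\sum_i{\bf x}_i{\bf x}_i\tp)$ is the sum of the Gram
determinants of all sublists of $({\bf x}_i)$. Hence
\[
\Pr(Z)=\det(\bR)\,\tau^{|Z|}\gram(\Br_Z)
\]
is a probability distribution on the sets of times modulo $N$. Draw $Z$ from it.
Let $\GPi_Z$ be the orthogonal projector onto the complement of the span of
$\Br_Z$, let $\xi$ be an independent standard Gaussian vector, and set
$u=\bF\GPi_Z\xi$. The pair $(u,Z)$ is invariant in law under cyclic shifts and
under $u\mapsto-u$, and $\bG u=0$ on $Z$. So it is balanced.

Apply the Cauchy--Binet formula to the vectors $\sqrt\tau\Br_t$ together with
$\sqrt{s_1}\Bb_1,\ldots,\sqrt{s_k}\Bb_k$. Comparing the coefficients of
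$s_1\cdots s_k$ gives
\begin{equation}
\label{GRAM}
\det(\bR)\sum_Z\tau^{|Z|}\gram(\Br_Z,\Bb_1,\ldots,\Bb_k)
=\det[\Bb_i\tp\bR\Bb_j]_{i,j=1}^k .
\end{equation}
Also $\gram(\Br_Z)\,\Bb\tp\GPi_Z\Bb=\gram(\Br_Z,\Bb)$. The case $k=1$ of
\eqref{GRAM} thus gives $\Ex\GPi_Z=\bR$, an identity known from column subset
selection; see \cite{Derezinski}. Therefore $u$ has covariance $\bF\bR\bF$ and
spectrum $\Phi$.

To sum over the sets containing $0$, write $Z=Z'\cup\{0\}$ with $0\notin Z'$.
The sum may be extended to all $Z'$, since a Gram determinant with a repeated
vector is zero. So \eqref{GRAM} gives
$\Pr(0\in Z)=\tau\Br_0\tp\bR\Br_0=\tau\sigma=\delta$. For $H\in T$, let
$\Bb\tp$ be row $0$ of the product of the circulant of $H$ with $\bF$. Then
$(Hu)(0)=\Bb\tp\GPi_Z\xi$, and the case $k=2$ gives
\[
I(H)=\Ex\{\ind_{0\in Z}\Bb\tp\GPi_Z\Bb\}
=\tau\{\sigma\,\Bb\tp\bR\Bb-(\Br_0\tp\bR\Bb)^2\}=\delta S_\Phi(H).
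\]
The last step uses $(\Bb-\kappa\Br_0)\tp\bR(\Bb-\kappa\Br_0)=\Sigma_\Phi(H-\kappa G)$.
\feop

\section{Proof of Theorem \ref{POWER}}
\label{APP_POWER}

The upper bounds are \eqref{UPPER}. Let $\Cone$ be the closure of the set of pairs
$(p,I)$ formed by the power and the form of a balanced input. Scaling and mixing
show that $\Cone$ is a convex cone. By Lemma \ref{TRANSFER},
\begin{equation}
\label{CONE}
V\ge KP\,\D(I)/p\qquad\mbox{for }(p,I)\in\Cone,\ p>0 .
\end{equation}
Let $\phi_0\ge0$ be even, bounded and piecewise continuous with $\av{\phi_0}>0$,
and let $\tau>0$. Apply Theorem \ref{CLOSED} to the samples of
$\phi_0/(1+\tau|G|^2\phi_0)$, with $\delta=\tau\sigma$, and let $N\to\infty$.
This yields
\begin{equation}
\label{BASIC}
\big(\av{\phi_0R},\ \delta S_{\phi_0R}\big)\in\Cone,\qquad
R=\frac1{1+\tau|G|^2\phi_0},\qquad\delta=\av{1-R}.
\end{equation}

\subsection{A reference spectrum}

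The bound by $\|h\|_\infty$ in the next lemma is a classical Bernstein inequality
\cite{LMR}. The proof uses the known integral representation of the derivative;
see \cite{BZ}.

\begin{Lem}
\label{BERNSTEIN}
Let $k\in\{1,2\}$, and let $h=Q/A^k=\sum_{j\ge0}h_jz^j$, where $Q$ is a complex
polynomial of degree at most $kn$. Put $\En(h)=\sum_jj|h_j|^2$. On the unit
circle,
\[
|h'|\le k|\Theta'|\,\min\{\|h\|_\infty,\ \En(h)^{1/2}\}.
\]
\end{Lem}

\pf Write $\Omega=\Theta^k$, and let $H^2$ be the Hardy space of the disc. On the
circle, $\bar hz\Omega=z\,(z^{kn}\bar Q)/A^k$ extends analytically to the disc and
vanishes at $0$. So $h$ is orthogonal to $z\Omega H^2$. For $|\zeta|<1$ put
$q(z)=(1-\overline{\Omega(\zeta)}\Omega(z))/(1-\bar\zeta z)=\sum_jq_jz^j$. Then
$zq^2$ differs from $z/(1-\bar\zeta z)^2$ by an element of $z\Omega H^2$. Hence
\[
h'(\zeta)=\av{h\,\overline{zq^2}}=\sum_{i,j\ge0}h_{i+j+1}\bar q_i\bar q_j .
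\]
The first expression is at most $\|h\|_\infty\|q\|_2^2$ in modulus, and the
second is at most $\En(h)^{1/2}\|q\|_2^2$. Finally,
$\|q\|_2^2=(1-|\Omega(\zeta)|^2)/(1-|\zeta|^2)$ tends to $|\Omega'|=k|\Theta'|$
as $\zeta$ tends radially to the circle. \feop

Choose a real basis $H_0,\ldots,H_d$ of $T$ that is orthonormal for $\Sigma_\mu$,
with $H_0$ proportional to $G$. For the rest of this appendix, forms on $T/\R G$
are written in the basis $H_1,\ldots,H_d$, so that $S_\mu=\bI$. Let $k_*=n+1$ for
the FIR structure and $k_*=3\pi d$ for the rational structure. We claim that
\begin{equation}
\label{CHRISTOFFEL}
\sum_{i=0}^d|H_i|^2\le k_*\quad\mbox{on the circle},\qquad\mbox{and hence}
\qquad\Delta\le k_*/d .
\end{equation}
For the FIR structure the sum equals $n+1$. For the rational structure, take $H$
in the complex span of $T$ with $\|H\|_\infty=1$. Parameterize the circle by the
phase $\varphi$ of $\Theta^2$, which has total length $2\pi d$. By Lemma
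\ref{BERNSTEIN}, $H$ is $1$-Lipschitz in $\varphi$. Looking at the unit
neighborhood of a maximum of $|H|$, we get
\[
\Sigma_\mu(H)=\frac1{2\pi d}\int|H|^2{\rm d}\varphi\ge\frac{2/3}{2\pi d}.
\]
The sum in \eqref{CHRISTOFFEL} at a point $\zeta$ is the maximum of
$|H(\zeta)|^2/\Sigma_\mu(H)$ over such $H$, so it is at most $3\pi d$. The bound
on $\Delta$ follows from $\D(S_\Phi)\le\tr(S_\Phi)/d\le k_*/d$ for $\Phi$ of unit
power.

\subsection{Mixing over the density of $Z$}

Put $L=Mk_*$ and $\delta_0=d/L<1$. Take $\phi_0=\mu$ in \eqref{BASIC}. Since $G$
has finitely many zeros, $\delta$ runs through $(0,1)$ as $\tau$ runs through
$(0,\infty)$. Let $(p_*,I_*)\in\Cone$ be the average of the pairs \eqref{BASIC}
with $\delta$ uniform on $(0,\delta_0)$. Then $p_*\le1$.

\begin{Lem}
\label{EIGEN}
The eigenvalues $\lambda_1\le\cdots\le\lambda_d$ of $I_*$ satisfy
$\lambda_1+\cdots+\lambda_j\ge j^3/(6Ld)$. In particular
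$\lambda_j\ge j^2/(6Ld)$.
\end{Lem}

\pf Fix $\delta$, and let $\Sigma$ be the matrix of $\Sigma_{\mu R}$ in the basis
$H_0,\ldots,H_d$. Then $0\preceq\Sigma\preceq\bI$, and by \eqref{CHRISTOFFEL}
\[
\tr(\bI-\Sigma)=\Big\langle(1-R)\,\mu\sum_i|H_i|^2\Big\rangle\le L\delta .
\]
The matrix $S=S_{\mu R}$ is the Schur complement of the entry $\Sigma_{00}$.
Therefore $0\preceq S\preceq\bI$ and
\[
\tr S=\tr\Sigma-(\Sigma^2)_{00}/\Sigma_{00}\ge\tr\Sigma-1\ge d-L\delta .
\]
So the trace of $S$ on any $j$-dimensional subspace is at least
$\max(j-L\delta,0)$. The trace of $I_*$ on that subspace is then at least
\[
\frac1{\delta_0}\int_0^{j/L}\delta(j-L\delta)\,{\rm d}\delta=\frac{j^3}{6Ld}.
\]
Take the subspace spanned by the first $j$ eigenvectors. \feop

\subsection{The FIR structure}

Here $\mu=1$, $L=n+1$ and $p_*=1-\delta_0/2=(n+2)/(2n+2)$. Put
$\nu_j=(3j^2-3j+1)/(6Ld)$. By Lemma \ref{EIGEN} the partial sums of
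$\lambda_j-\nu_j$ are nonnegative. Since $1/\lambda_j$ is nonincreasing, summation
by parts gives
$\sum_j\log(\nu_j/\lambda_j)\le\sum_j(\nu_j-\lambda_j)/\lambda_j\le0$.
Using $3j^2-3j+1\ge3j(j-1)$ for $j\ge2$, we obtain
\[
\det I_*\ge\prod_j\nu_j\ge\frac{3^{n-1}n!\,(n-1)!}{\{6n(n+1)\}^n}.
\]
Together with $\Delta\le(n+1)/n$ this gives $\D(I_*)/(p_*\Delta)\ge c_n$, and
\eqref{CONE} applies. We have $c_1=1/18$, $c_2>0.068$ and $c_3>0.079$. For
$n\ge4$, the bound $n!\ge((n+1)/{\rm e})^n$ gives
$c_n\ge12^{-1/4}(5/6){\rm e}^{-2}>0.06$. The limit follows from Stirling's
formula.

No limit in $N$ is needed in this case. For $N=n(n+1)$, the mean of $|H|^2$ over
the $N$-th roots of unity equals $\av{|H|^2}$ for all $H\in T$. Moreover $G$
vanishes at no more than $n$ of these roots, so $\delta$ takes every value below
$1-n/N=\delta_0$. The argument above therefore holds with means over the roots in
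place of $\av{\cdot}$. This proves (i).

\subsection{The rational structure}

Lemma \ref{EIGEN} alone gives efficiency of order $1/M$. We add a second input,
which is efficient in $n$ of the $2n$ directions. It excites the system, returns
its state to zero, and then waits. Define
\[
T_0=\{Q/A:\deg Q\le n\},\qquad\Hs=\{h\in T_0:h(0)=0\}.
\]
The spaces $T_0$ and $\Theta\Hs$ lie in $T$, and they are orthogonal in $H^2$ by
the proof of Lemma \ref{BERNSTEIN}. Counting dimensions gives
$T=T_0\oplus\Theta\Hs$. Note that $G\in T_0$. For $H=h^0+\Theta h$ with
$h^0\in T_0$ and $h\in\Hs$, put $I_b(H)=\En(h)/n$.

\begin{Lem}
\label{BURST}
We have $(1,I_b)\in\Cone$. The product of the $n$ largest eigenvalues of $I_b$ is
at least $(9\pi^2{\rm e})^{-n}$.
\end{Lem}

\pf Let $s$ be a finite sequence supported on $t\le-n$, and let $u=As$. Then $u$,
$Gu$, $h^0u$ and $v=\Theta u=A(1/z)z^ns$ are finite sequences supported on
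$t\le0$, and $\|v\|_2=\|u\|_2$. Since $A(1/z)$ is boundedly invertible on the
square summable sequences supported on $t\le0$, the possible $v$ are dense in that
space. For $t\ge1$,
\[
(Hu)(t)=(hv)(t)=\sum_{j\ge0}h_{t+j}v(-j).
\]
Suppose $u$ and $Gu$ are supported in $(-m,0]$. Repeat $u$ with a large period
$N$, take $Z=\{1,\ldots,N-m\}$ modulo $N$, and apply a random sign and a uniform
cyclic shift. The result is balanced. Its power is $\|v\|_2^2/N$, and $N$ times
its form tends to $\sum_{t\ge1}(hv)(t)^2$, because $Hu$ decays exponentially. By
density, the pair $(\|v\|_2^2,\sum_{t\ge1}(hv)(t)^2)$ is in $\Cone$ for every
square summable $v$ supported on $t\le0$.

All the sequences $(h_{t+j})_{j\ge0}$, with $t\ge1$ and $h\in\Hs$, lie in the
$n$-dimensional solution space of the recursion defined by $A$. Let
$(v(-j))_{j\ge0}$ run through an orthonormal basis of this space, and add the
pairs. The total power is $n$, and the total form is
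$\sum_{t\ge1}\sum_{j\ge0}h_{t+j}^2=\En(h)$. So $(1,I_b)\in\Cone$.

Now take a basis of $\Hs$ orthonormal for $\En$, and collect it in a column
$\Bh(z)$. Restrict $I_b$ to $\Theta\Hs$, where
$S_\mu(\Theta h)\le\Sigma_\mu(h)$. By interlacing, the product of the $n$ largest
eigenvalues of $I_b$ is at least $n^{-n}/\det\av{\mu\,\Bh\Bh^*}$.

Lemma \ref{BERNSTEIN}, applied to all complex combinations of the entries, gives
$\|\Bh'\|\le|\Theta'|$ on the circle. So $\Bh$ traces a closed curve of length at
most $2\pi n$. As $\av{\Bh}=\Bh(0)=0$, we also have $\|\Bh\|\le\pi n$. Given $n$
points $\zeta_j$ in their order around the circle, subtract from each column of
$[\Bh(\zeta_1)\ \cdots\ \Bh(\zeta_n)]$ the preceding one. The norms of the new
columns sum to at most $3\pi n$. By Hadamard's inequality and the inequality of
arithmetic and geometric means, the determinant has modulus at most $(3\pi)^n$.
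The integral form of the Cauchy--Binet formula now gives
\[
\det\av{\mu\,\Bh\Bh^*}
=\frac1{n!}\,\Ex\,\big|\det[\Bh(\zeta_1)\ \cdots\ \Bh(\zeta_n)]\big|^2
\le\frac{(9\pi^2)^n}{n!},
\]
where the $\zeta_j$ are independent with density $\mu$. Finally use
$n!\ge(n/{\rm e})^n$. \feop

The form $I_*+I_b$ has power at most $2$. Its ordered eigenvalues dominate those
of $I_*$ and those of $I_b$. Bound the $n$ smallest by Lemma \ref{EIGEN}, where
$6Ld=72\pi Mn^2$, and the $n$ largest by Lemma \ref{BURST}. This gives
\[
\det(I_*+I_b)\ge(72\pi{\rm e}^2M)^{-n}(9\pi^2{\rm e})^{-n}.
\]
Take the root of order $2n$, and use \eqref{CONE} and $\Delta\le3\pi$. This proves
(ii). \feop

\section{Proof of Theorem \ref{ACRIT}}
\label{APP_ACRIT}

Let $g$ be the coefficient vector of $G$. We identify $\Sigma_\Phi$ with its
Toeplitz matrix. On $g^\perp$ we have $\tr J^+\le K\tr\Sigma_\Phi\le(n+1)KP$, and
$\tr(J^+)^{-1}\ge n^2/\tr J^+$ gives the second claim.

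For the first, choose nested symmetric finite unions of arcs
$E_0\supset E_1\supset\cdots$, where $E_l$ has normalized measure $2^{-l}$ and
$|G|$ is at least as large on $E_l$ as off it. In \eqref{BASIC} take
$\phi_0=\ind_{E_l}$, and choose $\tau$ so that $\delta=2^{-l}/4$. Put
$\phi_l=\phi_0R$. Its power is $3\delta$, so $(3,S_{\phi_l})\in\Cone$. If
$1-R>1/2$ at a point of $E_l\setminus E_{l+1}$, the same holds on all of
$E_{l+1}$, which contradicts $\av{1-R}=2^{-l}/4$. Hence $\phi_l\ge1/2$ on
$E_l\setminus E_{l+1}$.

Since $\Sigma_{\phi_l}\preceq\bI$, on $g^\perp$ we have
$S_{\phi_l}=\Sigma_{\phi_l}-vv\tp$ for some $v\in g^\perp$ with $\|v\|\le1$.
Consider the input of period $n+1$ with $(u(0),\ldots,u(-n))=\pm v$, and let $Z$
be the multiples of $n+1$. After a uniform shift it is balanced, which shows
$(\|v\|^2,vv\tp)\in\Cone$. So the restriction of $\Sigma_{\phi_l}$ to $g^\perp$ is
obtained with power at most $4$.

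Mix these pairs with the weights $\omega_l=(1-2^{-1/2})2^{-l/2}$. The power is at
most $4$, and the form $I$ dominates the restriction of $\Sigma_\Psi$, where
$\Psi=\omega_l/2$ on $E_l\setminus E_{l+1}$. By the Cauchy--Schwarz inequality,
$(h\tp h')^2\le\Sigma_\Psi(h)\Sigma_{1/\Psi}(h')$ for all $h,h'\in\R^{n+1}$. That
is, $\Sigma_\Psi^{-1}\preceq\Sigma_{1/\Psi}$. Hence
\[
\tr I^{-1}\le\tr\Sigma_\Psi^{-1}\le(n+1)\av{1/\Psi}=\frac{n+1}{(1-2^{-1/2})^2}.
\]
Since $4/(1-2^{-1/2})^2<47$, Lemma \ref{TRANSFER} completes the proof. \feop

\section{Proof of Theorem \ref{AMPLITUDE}}
\label{APP_AMPLITUDE}

The upper bound follows as in \eqref{UPPER}. For the lower bound we replace the
Gaussian vector in Theorem \ref{CLOSED} by a bounded vector in the same subspace.
We use the squared cosine density, the classical minimizer of the Fisher
information on an interval \cite{Huber}.

\begin{Lem}
\label{CUBE}
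Let $E\ne\{0\}$ be a subspace of $\R^N$, with orthogonal projector ${\bf P}_E$. Put
$\chi(x)=\prod_t\cos(\pi x_t/2)$, and let $X$ have density proportional to
$\chi^2$ on $E\cap(-1,1)^N$. Then $\Ex XX\tp\succeq{\bf P}_E/\pi^2$.
\end{Lem}

\pf We first show that $\Ex\sec^2(\pi X_t/2)\le2$. This is clear if $x_t=0$ on
$E$. Otherwise $X_t$ has density $\cos^2(\pi s/2)m(s)$ on $(-1,1)$, where $m$ is
even, and log-concave by Pr\'ekopa's theorem that marginals of log-concave
functions are log-concave \cite{Prekopa}. Both factors are nonincreasing on
$[0,1)$. Chebyshev's integral inequality gives
$1=\int m(s)\cos^2(\pi s/2)\,{\rm d}s\ge\frac12\int m$, which is the claim.

Let $v\in E$ be a unit vector. The following integrals are over
$E\cap(-1,1)^N$, and $\chi$ vanishes on the boundary of this polytope. Integration
by parts gives
\[
2\int(\partial_v\chi)^2=-\int\chi^2\partial_v^2\log\chi
=\frac{\pi^2}4\sum_tv_t^2\int\chi^2\sec^2(\pi x_t/2)\le\frac{\pi^2}2\int\chi^2 .
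\]
It also gives $\int\chi^2=-2\int(v\tp x)\chi\,\partial_v\chi$. By the
Cauchy--Schwarz inequality, $1\le\pi^2\Ex(v\tp X)^2$. \feop

Consider the construction of Appendix \ref{APP_CLOSED} with $\phi_0=\mu$. Given
$Z$, the covariance $\bF\GPi_Z\bF$ has norm at most $M$, and its range lies in
$E=\{u:\bG u=0\mbox{ on }Z\}$. So it is at most $M{\bf P}_E$. Keep the law of $Z$,
and replace $u$ by the vector $X$ of Lemma \ref{CUBE}, with $X=0$ if $E=\{0\}$.
The new input is balanced and bounded by $1$. Its form is at least the old one
divided by $\pi^2M$.

Mix over $\delta$ and let $N\to\infty$, as in Appendix \ref{APP_POWER}. We obtain
balanced inputs bounded by $1$ whose forms dominate $I_*/(\pi^2M)$ up to an
arbitrarily small error. In the basis of that appendix, for both structures,
\[
\D(I_*)\ge\frac{(d!)^{2/d}}{6Ld}\ge\frac1{18\pi{\rm e}^2M},\qquad\Delta\le3\pi .
\]
Now apply the input $(U/2)X+b$ with $|b|\le U/2$, and use the first part of Lemma
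\ref{TRANSFER}. \feop

\section{Proof of Theorem \ref{LIMITS}}
\label{APP_LIMITS}

\subsection{Dependence on the poles}

Put $\epsilon=1-\rho$, $\ell=\lceil1/\epsilon\rceil$ and $F_k=(1-\rho z)^{-k}$.
Then $\rho^{-\ell}\le8$, $G=F_n$, and $F_0,\ldots,F_{2n}$ is a basis of $T$.
Suppose $a(w)=0$ for $|w|>W$, and let $Z=\{t:|w(t)|\le W\}$. Below, $C_n$ denotes
constants depending only on $n$, and $C'$ denotes constants depending only on
$n,\rho,W$. We claim that for $1\le k\le n-1$ and $v=F_ku$,
\begin{equation}
\label{LOSS}
\Ex\{\ind_{0\in Z}v(0)^2\}\le C_n\epsilon^{1-2k}P+C' .
\end{equation}
Call $t\in Z$ \emph{crowded} if $[t,t+\ell)$ contains at least $n$ points of $Z$.

An interval of $\ell$ times contains fewer than $n$ uncrowded points of $Z$. The
impulse response $f_j=\binom{j+k-1}{k-1}\rho^j$ of $F_k$ has sum $\epsilon^{-k}$,
and $f_j\le8f_{j+i}$ for $0\le i\le\ell$. Hence
$\max_{0\le t<\ell}|v(t)|\le8\sum_jf_j|u(\ell-j)|$, and this has mean square at
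most $64\epsilon^{-2k}P$. So uncrowded points contribute at most
$64n\epsilon^{1-2k}P$ to \eqref{LOSS}.

Let $t$ be crowded, and let $t=t_1<\cdots<t_n$ be consecutive points of $Z$. Put
$x(s)=\rho^{t-s}w(s)$ and $\nabla=1-z$. Then $\nabla^{n-k}x(t)=v(t)$ and
$\nabla^nx(s)=\rho^{t-s}u(s)$. Let $r$ be the polynomial of degree less than $n$
that agrees with $x$ at $t_1,\ldots,t_n$. There are finitely many patterns
$(t_i-t)_i$, and $|x(t_i)|\le8W$, so $|\nabla^{n-k}r(t)|\le C'$.

The sequence $\tilde x=x-r$ vanishes at $n$ points. It therefore alternates weakly
in sign at these points, starting with either sign. Each difference loses at most
one point of weak alternation. So for $i\le n-1$, the sequence $\nabla^i\tilde x$
takes both a nonnegative and a nonpositive value on $[t_1,t_n]$. Its maximum
modulus there is thus at most the sum of $|\nabla^{i+1}\tilde x|$ over that
interval. Applying this $k$ times gives
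\[
|v(t)|\le C'+8\ell^{k-1}\sum_{s=t_1}^{t_n}|u(s)|,\qquad
v(t)^2\le C'+128\,\ell^{2k-1}\sum_{s=t_1}^{t_n}u(s)^2 .
\]
Each time $s$ belongs to at most $n$ of the intervals $[t_1,t_n]$. Averaging over
a long window and taking expectations proves \eqref{LOSS}.

Now use the basis $\tilde F_k=(1-\rho^2)^kF_k$, $k\ne n$, of $T/\R G$. We have
$\tilde F_k=(1+\rho b)^k$, where $b=(z-\rho)/(1-\rho z)$, and the powers of $b$ are
orthonormal for $\Sigma_\mu$. The change of basis is triangular with diagonal
$\rho^k$, and $\Sigma_\mu(\tilde F_n)\le4^n$. Hence $\Delta\ge\D(S_\mu)\ge1/C_n$.
All diagonal entries of $J^+$ are at most $C_nKP$. By \eqref{LOSS}, $n-1$ of them
are at most $K(C_n\epsilon P+C')$. Hadamard's inequality gives (i), since
$\epsilon\le2/M$.

\subsection{Gaussian inputs}

As $G(1)\ne0$, every class in $T/\R G$ has a representative with $H(1)=0$. Take a
stationary Gaussian input of variance $s>0$. Let $\gamma$ be the mean of $w$ and
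$s_w$ its variance, so that $s_w\ge s\min|G|^2$. The variable $Hu$ has mean zero
and variance at most $\|H\|_\infty^2s$. Regressing it on $w$ gives
\[
\Ex\{a(w)(Hu)^2\}\le\|H\|_\infty^2\,s\,
\Ex\Big\{a(w)\Big(1+\frac{(w-\gamma)^2}{s_w}\Big)\Big\}
\le\|H\|_\infty^2\frac{s}{\sqrt{s_w}}\int a
\le\frac{\|H\|_\infty^2\int a}{\min|G|}\sqrt s .
\]
The middle step uses $(1+x^2){\rm e}^{-x^2/2}/\sqrt{2\pi}\le1$. The final bound
also holds for $s=0$. The left side is linear in the law of the input and bounds
$J^+(H)$ from above. For a mixture of power at most $P$, the mean of $\sqrt s$ is
at most $\sqrt P$. Hadamard's inequality gives (ii). \feop

\begin{thebibliography}{99}

\bibitem{BZ}
A.~Baranov and R.~Zarouf. A model space approach to some classical inequalities
for rational functions. arXiv:1310.1182, 2013.

\bibitem{Casini}
M.~Casini, A.~Garulli, and A.~Vicino. Input design in worst-case system
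identification with quantized measurements. {\em Automatica}, 48, 2012.

\bibitem{DeCock}
A.~De~Cock, M.~Gevers, and J.~Schoukens. D-optimal input design for nonlinear
FIR-type systems: A dispersion-based approach. {\em Automatica}, 73:88--100, 2016.

\bibitem{Derezinski}
M.~Derezi\'nski, R.~Khanna, and M.~W. Mahoney. Improved guarantees and a
multiple-descent curve for column subset selection and the Nystr\"om method. In
{\em Advances in Neural Information Processing Systems}, 2020.

\bibitem{Forgione}
M.~Forgione, X.~Bombois, P.~M.~J. Van~den Hof, and H.~Hjalmarsson. Experiment
design for parameter estimation in nonlinear systems based on multilevel
excitation. In {\em European Control Conference}, 2014.

\bibitem{Godoy}
B.~I. Godoy, P.~E. Valenzuela, C.~R. Rojas, J.~C. Ag\"uero, and B.~Ninness. A
novel input design approach for systems with quantized output data. In
{\em European Control Conference}, 2014.

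\bibitem{Huber}
P.~J. Huber. {\em Robust Statistics}. Wiley, New York, 1981.

\bibitem{Jansson}
H.~Jansson and H.~Hjalmarsson. Input design via LMIs admitting frequency-wise
model specifications in confidence regions. {\em IEEE Transactions on Automatic
Control}, 50:1534--1549, 2005.

\bibitem{Kulesza}
A.~Kulesza and B.~Taskar. Determinantal point processes for machine learning.
{\em Foundations and Trends in Machine Learning}, 5:123--286, 2012.

\bibitem{Lewi}
J.~Lewi, D.~M. Schneider, S.~M.~N. Woolley, and L.~Paninski. Automating the design
of informative sequences of sensory stimuli. {\em Journal of Computational
Neuroscience}, 30:181--200, 2011.

\bibitem{LMR}
X.~Li, R.~N. Mohapatra, and R.~S. Rodriguez. Bernstein-type inequalities for
rational functions with prescribed poles. {\em Journal of the London Mathematical
Society}, 51:523--531, 1995.

\bibitem{MS}
K.~Mahata and J.~Schoukens. Gaussian information matrix for Wiener model
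identification. arXiv preprint, October 2015.

\bibitem{MSD}
K.~Mahata, J.~Schoukens, and A.~De~Cock. Information matrix and D-optimal design
with Gaussian inputs for Wiener model identification. {\em Automatica},
69:65--77, 2016.

\bibitem{Manchester}
I.~R. Manchester. Input design for system identification via convex relaxation.
arXiv:1009.5614, 2010.

\bibitem{Papadopoulos}
H.~C. Papadopoulos, G.~W. Wornell, and A.~V. Oppenheim. Sequential signal encoding
from noisy measurements using quantizers with dynamic bias control. {\em IEEE
Transactions on Information Theory}, 47:978--1002, 2001.

\bibitem{Prekopa}
A.~Pr\'ekopa. On logarithmic concave measures and functions. {\em Acta
Scientiarum Mathematicarum (Szeged)}, 34:335--343, 1973.

\bibitem{Shi}
Y.~Shi, Y.~Wang, K.~H. Johansson, and C.~R. Rojas. Universal quantizer design for
identification of systems with memory. arXiv:2611.20836, 2026.

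\bibitem{Valenzuela}
P.~E. Valenzuela, C.~R. Rojas, and H.~Hjalmarsson. Optimal input design for
non-linear dynamic systems: A graph theory approach. In {\em IEEE Conference on
Decision and Control}, pages 5740--5745, 2013.

\bibitem{Wang}
L.~Y. Wang, J.-F. Zhang, and G.~G. Yin. System identification using binary
sensors. {\em IEEE Transactions on Automatic Control}, 48:1892--1907, 2003.

\end{thebibliography}
\end{document}
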